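# Exact Finite-Length Bounds on Hypothesis Testing from the Divergence Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein's lemma suggests $e^{-nD}$ as a proxy for the optimal Type II error in testing two distributions at Kullback–Leibler divergence $D$ from $n$ samples. This paper asks how far below the proxy the error can fall when only $D$ is known. For every $n$, every $D>0$ and every Type I restriction $\epsilon\le 0.1$, we find the exact minimum of the Type II error over all pairs with divergence $D$. It is attained by a Bernoulli pair and the test that accepts only the all-ones sample. The same holds for every $\epsilon<1/e$ once $n$ and $nD$ are large, and it fails by an exponential factor for $\epsilon>1/e$. Below $1/e$, the minimum differs from the proxy by a power of $n$, whereas the classical converse leaves an exponential gap. For vanishing restrictions, the proxy is a uniform lower bound up to a constant exactly when $\epsilon_n=\mathcal O(1/\ln n)$.

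**Index Terms.** Hypothesis testing, finite-length analysis, Stein's lemma, data processing inequality, extremal distributions.

## I. Introduction

Consider the $n$-length binary hypothesis testing problem
$$H_0: X_1^n\sim P^n,\qquad H_1: X_1^n\sim Q^n,$$
where $P,Q$ are probabilities on a finite alphabet $\mathbb X$ and $0<D(P\|Q)<\infty$. A test is a function $\varphi:\mathbb X^n\to[0,1]$ giving the probability of accepting $H_0$. Under a Type I restriction $\epsilon\in(0,1)$, the optimal Type II error is
$$\beta_n(\epsilon)\equiv\min\{\mathbb E_Q\varphi:\ \mathbb E_P\varphi\ge 1-\epsilon\}.$$
Two classical results relate this quantity to the divergence. We write $d(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$.

**Lemma 1** (Stein's lemma [2]). *For fixed $P,Q$ and $\epsilon$, $-\frac1n\ln\beta_n(\epsilon)\to D(P\|Q)$.*

**Lemma 2** (Weak converse, by data processing [2]). *For every $n$, $d(1-\epsilon\,\|\,\beta_n(\epsilon))\le nD(P\|Q)$.*

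Lemma 1 says nothing about a given $n$. Lemma 2 holds for all $n$, but it allows the exponent $D(P\|Q)/(1-\epsilon)$.

### A. Finite-Length Context and Contribution

Espinosa, Silva and Piantanida [1] studied how well $e^{-nD(P\|Q)}$ approximates $\beta_n(\epsilon_n)$ when $\epsilon_n$ vanishes sub-exponentially. Their bounds place $-\ln\beta_n(\epsilon_n)$ within
$$C_X(P,Q)\sqrt{2n\ln(1/\epsilon_n)}+o(1)\tag{1}$$
of $nD(P\|Q)$, where $C_X(P,Q)=\max_x|\ln (P(x)/Q(x))|$.

The proxy depends on the pair only through its divergence, while $C_X$ can be arbitrarily large at a given divergence. This leads us to ask what the divergence alone guarantees, that is, to determine
$$\beta_n^*(\epsilon,D)\equiv\inf\{\beta_n(\epsilon):\ D(P\|Q)=D\},\tag{2}$$
where the infimum runs over all finite alphabets and all pairs. We compute (2) exactly for all $n$ and $D$ when $\epsilon\le0.1$, which eventually covers every vanishing restriction. We also show that, for large $n$, the formula stops being valid at $\epsilon=1/e$.

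### B. Related Work

Known improvements of Lemma 2 use further information about the pair. Strassen's expansion [3] uses higher moments of the log-likelihood ratio, and the converse of Liu, van Handel and Verdú [4] uses its maximum. Bruno, Vandenbroucque and Esposito [5] use Rényi divergences of order above one. Pensia, Jog and Loh [6] characterize the sample complexity up to constants through Hellinger and Jensen–Shannon divergences. To our knowledge, Lemma 2 is the best published converse in terms of $D(P\|Q)$ alone; see [5], [7].

The constant $1/e$ comes from Feige's conjecture [8] on sums of nonnegative variables, proved in [9]. We use two recent results on related extremal problems, stated below as Lemmas 3 and 8. The first extends the Ahlswede–Katona theorem [10] on squared degrees to hypergraphs [11]. The second, needed only for Theorem 2, is the tail inequality conjectured in [12] and proved by Chi, Sun and Wang [13].

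Several of our devices have precedents. Conditioning on the acceptance region is a standard change of measure [14]. Optimality conditions for an extremal law, and mixing with an atom at the lowest value, are used in [13]. Replacing one summand by its lowest value is the basic move in [15]. A combinatorial relative of the case $n=2$ is the theorem of Keough and Radcliffe [16] on graphs with the fewest matchings.

### C. Notations and Organization

Logarithms are natural and $t_+=\max\{t,0\}$. Under $\mathbb E_P$ and $\mathbb E_Q$, the observations are i.i.d. with law $P$ and $Q$, respectively. Section II states the results and Section III evaluates them. Sections IV and V contain the proofs.

## II. Main Results

Given $n$, $\epsilon$ and $D>0$, put $a=(1-\epsilon)^{1/n}$. Let $q$ be the unique solution of
$$d(a\|q)=D,\qquad 0<q<a.\tag{3}$$
Since $d(a\|q)\le\ln(1/q)$, we have $q\le e^{-D}$.

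**Theorem 1.** *Let $0<\epsilon\le0.1$. For every $n\ge1$ and every $D>0$,*
$$\beta_n^*(\epsilon,D)=q^n.\tag{4}$$
*The infimum is attained on a binary alphabet.*

**Theorem 2.**

*(i) For every $\epsilon<1/e$ there is $C(\epsilon)$ such that (4) holds whenever $\min\{n,nD\}\ge C(\epsilon)$.*

*(ii) If $\epsilon>1/e$, then $\beta_n^*(\epsilon,D)\le\exp\big(-nD/\ln(1/\epsilon)\big)$ for all $n$ and $D$. For fixed $D$, this is exponentially smaller than $q^n$.*

### A. Interpretation and Discussion of Theorems 1 and 2

**1:** Theorem 1 is a data processing inequality for product measures. If $\mathcal A\subseteq\mathbb X^n$ has $P^n(\mathcal A)\ge0.9$ and $Q^n(\mathcal A)\le P^n(\mathcal A)$, then
$$d\big(P^n(\mathcal A)^{1/n}\,\big\|\,Q^n(\mathcal A)^{1/n}\big)\le D(P\|Q).$$
For a cube $\mathcal A=\mathcal B^n$, this is the single-letter inequality. The theorem extends it to every large set.

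**2:** The extremal test is deterministic, so (4) also holds for the deterministic tests of [1]. The lower bound extends to general alphabets, because any test can be approximated through a finite quantization, and quantization does not increase the divergence.

**3:** The extremal pair changes with $n$. There is therefore no conflict with [3], where the pair is fixed and the second-order term has order $\sqrt n$.

**4:** The divergence alone gives no useful upper bound on $\beta_n(\epsilon)$. Take Bernoulli pairs with divergence $D$ and $Q(1)<P(1)=p\to0$. They satisfy $\beta_n(\epsilon)\ge1-\epsilon-np$. By continuity in $p$, the possible values of $\beta_n(\epsilon)$ under Theorem 1 form exactly the interval $[q^n,1-\epsilon)$.

**5:** The constant $0.1$ comes from our estimates, and $C(\epsilon)$ is not explicit. Some restriction on $n$ is needed in Theorem 2(i): for $n=2$, $\epsilon>9/25$ and large $D$, the construction of Section V-A beats $q^n$. We do not determine $\beta_n^*$ for $\epsilon\ge1/e$.

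## III. Practical Implications of Theorems 1 and 2

For $0<b\le a<1$, direct expansion gives
$$n\ln\frac ab-n\,d(a\|b)=a\lambda\ln\frac\mu\lambda,\qquad \lambda\equiv n\Big(\frac1a-1\Big),\quad \mu\equiv n\Big(\frac1b-1\Big).\tag{5}$$

**Corollary 1.** *Fix $D>0$. Let $\epsilon_n>0$ be a constant below $1/e$, or tend to zero at any rate, and put $\ell_n=-\ln(1-\epsilon_n)$. Then*
$$\beta_n^*(\epsilon_n,D)=(1-\epsilon_n)\,e^{-nD}\left(\frac{\ell_n}{n(e^D-1)}\right)^{\ell_n}\left(1+\mathcal O\Big(\frac{\ln n}{n}\Big)\right).$$

*Proof.* Both $\lambda$ and $a\lambda$ equal $\ell_n(1+\mathcal O(\ell_n/n))$. Since $1-a=\mathcal O(1/n)$ and $q\le e^{-D}$, equation (3) gives $1/q=e^D+\mathcal O(\ln n/n)$. Substitute these in (5) with $b=q$, and use (4). ∎

For vanishing restrictions, it follows that $\beta_n^*(\epsilon_n,D)\sim e^{-nD}n^{-\ell_n}$. A constant multiple of $e^{-nD}$ is thus a lower bound for all pairs if and only if $\epsilon_n=\mathcal O(1/\ln n)$. The sequence $\epsilon_n=1/\ln n$, one of those tabulated in [1], is critical: it gives $\beta_n^*\sim e^{-nD-1}$.

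Table I compares three upper bounds on $-\ln\beta_n(\epsilon)-nD$. For [1], it shows the main term of (1) with $C_X$ replaced by its lower bound $D$. The last column cannot be improved.

**Table I.** Upper bounds on $-\ln\beta_n(\epsilon)-nD$ for $D=1$ (rounded).

| $\epsilon$ | $n$ | Eq. (1) | Lemma 2 | Theorem 1 |
|---|---|---|---|---|
| $0.1$ | 50 | 15 | 5.9 | 0.81 |
| $0.1$ | 250 | 34 | 28.1 | 0.98 |
| $0.1$ | 750 | 59 | 83.7 | 1.10 |
| $1/n$ | 50 | 20 | 1.12 | 0.19 |
| $1/n$ | 250 | 53 | 1.03 | 0.05 |
| $1/n$ | 750 | 100 | 1.01 | 0.02 |

Theorem 1 also gives an exact condition on the sample size. Let $\epsilon\le0.1$ and $0<\beta<1-\epsilon$. Some pair with divergence $D$ admits an $n$-sample test with errors at most $(\epsilon,\beta)$ if and only if $d((1-\epsilon)^{1/n}\|\beta^{1/n})\le D$.

## IV. Proof of Theorem 1

### A. Upper Bound Analysis

Take $\mathbb X=\{0,1\}$, $P(1)=a$ and $Q(1)=q$. Accept $H_0$ only when every observation equals $1$. The divergence is $D$, and the two errors are $\epsilon$ and $q^n$.

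### B. Lower Bound Analysis

We pass to an extremal counterexample and use its optimality conditions. A change of measure shows that its log-likelihood ratio has no large downward deviation. Exponential tilting then gives a contradiction. Steps 1–3 need only $\epsilon\le1/2$ and are reused in Section V.

Put $\alpha=1-\epsilon=a^n$ and $s=\epsilon/\alpha$. Bernoulli's inequality and the definition of $\lambda$ give
$$\epsilon\le a\lambda\le\lambda\le s,\qquad \frac1{a\lambda}=\frac1\lambda+\frac1n.\tag{6}$$
Call $(P,Q,\varphi)$ *admissible* if $\mathbb E_P\varphi=\alpha$ and $\beta\equiv\mathbb E_Q\varphi\in(0,\alpha]$. From now on, $D$ denotes the divergence of the triple under discussion. Put $b=\beta^{1/n}$, define $\mu$ by (5), and let
$$\delta=\ln(\alpha/\beta)-nD.$$
An admissible triple is a *counterexample* if $D<d(a\|b)$. By (5), this means
$$\delta>a\lambda\ln(\mu/\lambda).\tag{7}$$
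If (4) fails, scaling down a test produces a counterexample with $\beta<q^n$.

Write $L=\ln(P/Q)$, $Y=L-D$, $Y_i=Y(X_i)$ and $S=\sum_{i=1}^nY_i$. For a symmetric test, define
$$f(x)=\mathbb E_P\,\varphi(x,X_2^n),\qquad g(x)=\mathbb E_Q\,\varphi(x,X_2^n).$$

#### 1) A variance bound

For fixed rank, the sum of squared degrees of a hypergraph is asymptotically maximized by a clique or the complement of a clique. We need only this leading-order form of the result in [11].

**Lemma 3** ([10] for $n=2$; [11]). *Fix $n\ge2$ and $\alpha\in(0,1)$. Consider $n$-uniform hypergraphs on $N\to\infty$ vertices whose edge densities tend to $\alpha$. Let $f_N(j)$ be the degree of vertex $j$ divided by $\binom{N-1}{n-1}$. Then*
$$\limsup_{N\to\infty}\frac1N\sum_j(f_N(j)-\alpha)^2\le\max_{p\in\{\alpha,1-\alpha\}}p^2(p^{-1/n}-1).$$

**Lemma 4.** *If $\varphi$ is symmetric and $\mathbb E_P\varphi=\alpha\in[1/2,1)$, then $n\operatorname{Var}_P(f)\le\alpha^2\lambda$.*

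*Proof.* For $n=1$, this says $\operatorname{Var}_P\varphi\le\alpha(1-\alpha)$, which holds because $0\le\varphi\le1$.

For $n\ge2$, give $N$ vertices i.i.d. labels from $P$. Keep each $n$-set independently, with probability equal to $\varphi$ of its labels. The edge density and $N^{-1}\sum_jf_N(j)^2$ have variances $\mathcal O(1/N)$, and they converge in probability to $\alpha$ and $\mathbb E_Pf^2$. Hence $\operatorname{Var}_P(f)$ is at most the maximum in Lemma 3.

It remains to see that $p=\alpha$ attains this maximum. The expression $\alpha^{2-t}-(1-\alpha)^{2-t}$ is a concave function of $\alpha^{-t}$, because $\ln(1-\alpha)/\ln\alpha\ge1$. It takes the same value at $t=0$ and $t=1$. Its value at $t=1/n$ is therefore at least its value at $t=0$, as required. ∎

#### 2) An extremal counterexample

**Lemma 5.** *Suppose a counterexample exists with $\mu=\mu_0$. Let $\theta\in C^1[0,\infty)$ grow faster than every power and satisfy $\theta(t)\ge t$, $\theta'>0$ and $\theta(\mu_0)=\mu_0$. Then there are a counterexample with $P,Q$ of full support, and numbers $u>0$ and $r\in(0,1)$, such that*
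$$f=\alpha\Big(1+\frac Yu\Big),\qquad g=\beta\,\frac{e^L-r}{1-r}.\tag{8}$$
*Its test is a nondecreasing function of $S$, and*
$$\frac{\alpha Q^n}{\beta P^n}\le\frac u{1-r}\quad\text{wherever }\varphi>0.\tag{9}$$
*Moreover, with $v\equiv D-\ln r$,*
$$\delta>a\lambda\ln\frac{\theta(\mu)}\lambda,\qquad v<\frac\delta\lambda-\ln\theta'(\mu).\tag{10}$$

*Proof.* On the given alphabet, maximize $\mathcal F=\delta-a\lambda\ln(\theta(\mu)/\lambda)$ over admissible triples. This function is upper semicontinuous, positive at the given counterexample, and nonpositive when $\beta=\alpha$. It tends uniformly to $-\infty$ as $\beta\to0$, because $\delta\le n\ln(1+\mu/n)$. So it has a positive maximum, at which $0<\beta<\alpha$ and $D<\infty$. This gives the first inequality in (10), and hence (7).

Delete the letters with $Q(x)=0$. Suppose a remaining letter has $P(x)=0$. Mixing $P$ with weight $t$ on that letter changes $D$ by $t\ln t+\mathcal O(t)$. Mixing $\varphi$ with the constant $0$ or $1$ restores $\mathbb E_P\varphi=\alpha$ and changes $\beta$ by $\mathcal O(t)$. For small $t$ this increases $\mathcal F$, which is impossible. Thus both laws have full support. Replace $\varphi$ by $\mathbb E_P[\varphi\mid S]$, which preserves $\alpha$ and $\beta$.

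Next,
$$\frac{\partial\mathcal F}{\partial\beta}=-\frac{1-r}\beta,\qquad\text{where } r\equiv\frac{a\lambda\,\theta'(\mu)}{b\,\theta(\mu)}>0.$$
The feasible directions $1-\varphi$ and $-\varphi$ move $\mathbb E_P\varphi$ in opposite directions, so the Lagrange multiplier rule applies. Write the Lagrangian as $\mathcal F+(u/\alpha)\mathbb E_P\varphi$. Stationarity in $P$ and in $Q$, with the additive constants fixed by averaging, gives
$$Y=u(f/\alpha-1),\qquad e^L-1=(1-r)(g/\beta-1).$$
Optimality in $\varphi$ gives $\varphi=1$ where $uP^n/\alpha>(1-r)Q^n/\beta$, and $\varphi=0$ where the reverse inequality holds.

Since $\beta<\alpha$, the function $L$ is not constant, so $u$ and $1-r$ are nonzero. Opposite signs would make $\varphi$ identically $0$ or $1$. Two negative signs would make $\varphi$ nonincreasing in the likelihood ratio $P^n/Q^n$, forcing $\beta\ge\alpha$. Hence both are positive, which proves (8), (9) and the monotonicity.

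Finally, $v=-\delta/n+\ln(\theta(\mu)/\lambda)-\ln\theta'(\mu)$. The second inequality in (10) now follows from the first and (6). ∎

#### 3) Conditioning on acceptance

Fix a triple given by Lemma 5. Let $U$ be uniform on $[0,1]$ and independent of the observations, and put $A=\{U\le\varphi(X_1^n)\}$. Let $P_A$ and $Q_A$ be the laws of $(X_1^n,U)$ given $A$ under the two hypotheses. Then $dP_A/dQ_A=e^{S-\delta}$. Writing $\Delta_P=\mathbb E_{P_A}S$ and $\Delta_Q=\mathbb E_{Q_A}S$, we have
$$\Gamma_P\equiv D(P_A\|Q_A)=\Delta_P-\delta\ge0,\qquad \Gamma_Q\equiv D(Q_A\|P_A)=\delta-\Delta_Q\ge0.$$
By symmetry, $\Delta_P=n\mathbb E_P[Yf]/\alpha$ and $\Delta_Q=n\mathbb E_Q[Yg]/\beta$. Thus (8) and Lemma 4 give
$$\Delta_P=\frac{n\,\mathbb E_PY^2}u\le\lambda u,\qquad \Delta_Q=\frac{nr}{1-r}\big(D+D(Q\|P)\big)>0.\tag{11}$$
Let $x_0$ minimize $Y$, and put $z=-Y(x_0)>0$. Since $0\le f\le1$ and $g\ge0$,
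$$z\le u,\qquad z\le v,\qquad Y\le su.\tag{12}$$

**Lemma 6.** $\Gamma_P\ge z(1-v/u)$.

*Proof.* Let $A_0=\{U\le\varphi(x_0,X_2^n)\}$. This event is contained in $A$ and is independent of $X_1$ under both hypotheses. By (8) and $e^{L(x_0)}=re^{v-z}$,
$$P_A(A_0)=1-\frac zu,\qquad Q_A(A_0)=\frac{r(e^{v-z}-1)}{1-r}.$$
For $T=(L(X_1)-\ln r)\mathbf 1_{A_0}$, it follows that
$$\mathbb E_{P_A}T=v\Big(1-\frac zu\Big),\qquad \mathbb E_{Q_A}e^T=1+\Big(\frac1r-1\Big)Q_A(A_0)=e^{v-z}.$$
Now apply the variational inequality $\Gamma_P\ge\mathbb E_{P_A}T-\ln\mathbb E_{Q_A}e^T$. ∎

#### 4) Large Type II errors

**Lemma 7.** *No counterexample has $\beta\ge1/2$.*

*Proof.* Suppose one does. Symmetrize its test and keep $Q$ and $\varphi$ fixed. In this proof only, let $\alpha=\mathbb E_P\varphi$, $a$ and $\lambda$ vary with $P$.

Maximize $d(a\|b)-D(P\|Q)$ over all $P$ with $\alpha\ge\beta$. The maximum is positive, so $\alpha>\beta$ there. Also $\alpha<1$, since for $\alpha=1$ data processing gives $nD\ge\ln(1/\beta)=n\,d(1\|b)$.

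Stationarity on the support of $P$ gives $Y=a\ln(\mu/\lambda)\,(f/\alpha-1)$. Apply Jensen's inequality to $\beta\ge\mathbb E_P[\varphi e^{-S-nD}]$, and then Lemma 4:
$$\delta\le\frac{\mathbb E_P[S\varphi]}\alpha=a\ln\frac\mu\lambda\cdot\frac{n\operatorname{Var}_P(f)}{\alpha^2}\le a\lambda\ln\frac\mu\lambda.$$
By (5), the maximum is then nonpositive, a contradiction. ∎

#### 5) Exponential tilting

Let $\epsilon\le0.1$ and suppose a counterexample exists. Apply Lemma 5 with
$$\theta(t)=t+e^{(t-\mu_0)_+^2}-1.$$
Since $\theta'\ge1$, (10) gives $\delta>\lambda v$. Also $\lambda u\ge\Delta_P\ge\delta$, so $u>v$. If $z\ge\Delta_P$, Lemma 6 and (11) would give $\delta\le\Delta_Pv/u\le\lambda v$. Therefore
$$Y\ge-z>-\Delta_P.\tag{13}$$

Define
$$M(t)=\mathbb E_Pe^{-tY},\quad \psi(t)=\mathbb E_{P_A}e^{-tS},\quad \chi=-\psi'/\psi,\quad B=\psi\,(\chi M+nM').$$
Then $B(0)=\Delta_P>0$. The function $\chi$ is nonincreasing and $\chi(1)=\Delta_Q>0$, so $\chi>0$ on $[0,1]$. Also $M'(t)=\mathbb E_P[Y(1-e^{-tY})]>0$ for $t>0$.

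We claim that $\ln B$ is convex. Under the tilted law $e^{-tY}P/M(t)$, the acceptance probability is $\alpha\psi/M^n$. Differentiating shows that the tilted covariance of $S$ and $\varphi$ equals $\alpha B/M^{n+1}$. Express this covariance through an additional independent observation $X_0$:
$$\alpha B(t)=\frac n2\,\mathbb E_P\Big[(Y_1-Y_0)\big(\varphi(X_1,X_2^n)-\varphi(X_0,X_2^n)\big)e^{-t(Y_0+S)}\Big].$$
The product of the two differences is nonnegative, because $\varphi$ is nondecreasing in $S$. So $B$ is a nonnegative combination of exponentials, which proves the claim.

Differentiation gives
$$B'=\psi\big[-\chi^2M-(n-1)\chi M'+\chi'M+nM''\big].\tag{14}$$
At $t=1$ we therefore have $B'\le n\psi M''$ and $B\ge n\psi M'$. By convexity, for all $t\in[0,1]$,
$$(\ln B)'(t)\le\frac{M''(1)}{M'(1)}=\frac{\mathbb E_P[Y^2e^{-Y}]}{\mathbb E_P[Y(1-e^{-Y})]}\le\gamma\equiv\frac{\Delta_P}{1-e^{-\Delta_P}}.\tag{15}$$
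The last step uses (13) and the fact that $y/(e^y-1)$ is decreasing.

We draw two consequences from (15). First, (14) gives $B'(0)=\mathbb E_PS^2-\mathbb E_{P_A}S^2$. Here $\mathbb E_PS^2=u\Delta_P$ by (11). Since $\mathbb E_P[S\mathbf 1_{A^c}]=-\alpha\Delta_P$, Cauchy–Schwarz gives $\mathbb E_P[S^2\mathbf 1_{A^c}]\ge\alpha^2\Delta_P^2/\epsilon$. Hence $B'(0)\ge\Delta_P(\Delta_P/s-su)$. With $\tau\equiv\Delta_P/s$, we obtain
$$su\ge\tau-\gamma.\tag{16}$$

Second, let $t\in[0,1]$. Jensen's inequality gives $\psi(t)\ge e^{-t\Delta_P}$. The function $(1-e^{-ty})/y$ is nonincreasing in $y$, so (11) and (12) give $nM'(t)\ge\Delta_P(1-e^{-tsu})/s$. Combining these with $n\psi M'\le B\le\Delta_Pe^{\gamma t}$ yields
$$1-e^{-tsu}\le s\,e^{(\gamma+\Delta_P)t}.\tag{17}$$

It remains to insert the numbers. Lemma 7 gives $\beta<1/2$. Since $(e^{y/n}-1)/y$ is increasing,
$$\frac\mu\lambda\ge\frac{\ln(1/\beta)}{\ln(1/\alpha)}\ge\frac{\ln2}{\ln(10/9)}>6.5.$$
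By (6) and (7), $\tau\ge\delta/s>\alpha\ln6.5>5/3$. Moreover $s\le1/9$, so $\Delta_P\le\tau/9$. As $y/(1-e^{-y})$ is increasing and $1-e^{-5/27}>1/6$,
$$\gamma\le\frac{\tau/9}{1-e^{-\tau/9}}\le\frac{2\tau}3.$$
Now (16) gives $su\ge\tau/3$. Taking $t=1/\tau$ in (17), we find
$$0.28<1-e^{-1/3}\le\tfrac19e^{7/9}<0.25.$$
This contradiction proves Theorem 1. ∎

## V. Proof of Theorem 2

### A. Upper Bound Analysis

The upper bound in (i) was proved in Section IV-A. For (ii), put $p=1-\epsilon^{1/n}$, so that $np\le\ln(1/\epsilon)<1$. Take the Bernoulli pair with $P(1)=p$ and $Q(1)=p'<p$, where $d(p\|p')=D$. Accept $H_0$ when at least one observation equals $1$.

The Type I error is $\epsilon$. Since $D\le p\ln(p/p')$, the Type II error is at most
$$np'\le np\,e^{-D/p}\le e^{-nD/\ln(1/\epsilon)}.$$
For fixed $D$ we have $q\to e^{-D}$, and (ii) follows.

### B. Lower Bound Analysis

**Lemma 8** ([13, Theorem 1.2]). *If $Z_1,\dots,Z_n$ are i.i.d. and nonnegative with mean $m\le1/n$, then*
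$$\Pr(Z_1+\dots+Z_n\ge1)\le\max\{1-(1-m)^n,\ (nm)^n\}.$$

Fix $\epsilon<1/e$ and suppose (i) is false. Since $q\le e^{-D}$ in (3) and $\mu\ge\ln(1/\beta)$, there is a sequence of counterexamples with $n\to\infty$ and $\mu_0\to\infty$. Apply Lemma 5 to each, with
$$\theta(t)=t+\frac{(\mu_0-t)_+^2}{4\mu_0}+e^{(t-\mu_0)_+^2}-1.$$
This function satisfies $\theta\ge\mu_0/4$ and $\theta'\ge1/2$. By (6), $\epsilon\le\lambda<0.6$. Hence (10) gives
$$\delta\to\infty,\qquad \eta\equiv v-\delta/\lambda<\ln2.\tag{18}$$
All limits below are taken along this sequence. We will derive incompatible bounds on the ratio of $\Gamma_Q$ to $\Gamma_P$.

#### 1) An upper bound on $\Gamma_P$

We first show that $z/u\to1$. Let $S_0=-z+Y_2+\dots+Y_n$. Since $L(x_0)\le0$, (8) gives $g(x_0)\le\beta e^{L(x_0)}$. Therefore
$$\mathbb E_P[e^{-S}\mathbf 1_A]=\alpha e^{-\delta},\qquad \mathbb E_P[e^{-S_0}\mathbf 1_{A_0}]=e^{z+(n-1)D}g(x_0)\le\alpha e^{-\delta}.$$
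Markov's inequality then gives, under $H_0$,
$$\Pr(S\ge\delta-\sqrt\delta)\ge\alpha-o(1),\qquad \Pr(S_0\ge\delta-\sqrt\delta)\ge\alpha(1-z/u)-o(1).$$

Define $\kappa>0$ by $\alpha e^{-\kappa}=1-1/e$. Independently replace each $Y_i$ by $-z$ with probability $\kappa/n$, and call the result $\tilde Y_i$. Put
$$Z_i=\frac{\tilde Y_i+z}{nz+\delta-\sqrt\delta}\ge0.$$
Counting only the outcomes with zero or one replacement gives
$$\Pr\Big(\sum_iZ_i\ge1\Big)\ge\alpha e^{-\kappa}\big(1+\kappa(1-z/u)\big)-o(1).\tag{19}$$

By (12) and (18), $(\delta-\sqrt\delta)/z\ge\lambda-o(1)$. The mean $m$ of $Z_i$ thus satisfies $m\le1/n$ and
$$(nm)^n=\Big(1-\frac\kappa n\Big)^n\Big(1+\frac{\delta-\sqrt\delta}{nz}\Big)^{-n}\le\alpha e^{-\kappa}+o(1),$$
where we used $(1+\lambda/n)^{-n}=\alpha$. Also $1-(1-m)^n\le1-1/e+o(1)$. So Lemma 8 bounds the probability in (19) by $\alpha e^{-\kappa}+o(1)$. As $z\le u$, this forces $z/u\to1$.

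By (11) and Lemma 6,
$$\Gamma_P\le\lambda u-\delta=\lambda(u-v)+\lambda\eta\le\frac{\lambda u}z\,\Gamma_P+\lambda\eta.$$
Eventually $\lambda u/z\le2/3$, and then
$$\eta\ge0,\qquad \Gamma_P\le2\eta.\tag{20}$$

#### 2) A lower bound on $\Gamma_Q$

For $w,y>0$, put $H(w,y)=(ye^w+we^{-y})/(w+y)$. We claim that
$$H(v,\Delta_Q/n)\le e^D<H(\delta/\lambda,\delta/n).\tag{21}$$

For the left inequality, let $\xi=Y+v\ge0$. By (8), the law of $X_1$ under $Q_A$ is $Q_1=P\,(1-e^{-\xi})/(1-r)$. The mean of $\xi$ under $Q_1$ is $\bar\xi=v+\Delta_Q/n$. Since $\xi/(1-e^{-\xi})$ is convex,
$$v=\mathbb E_P\xi=(1-r)\,\mathbb E_{Q_1}\frac{\xi}{1-e^{-\xi}}\ge(1-r)\frac{\bar\xi}{1-e^{-\bar\xi}}.$$
Rearranging and using $e^D=re^v$ proves it.

For the right inequality, use (6), (7) and $e^{-\delta/n}=be^D/a$:
$$H(\delta/\lambda,\delta/n)=e^{-\delta/n}\big[(1-a)e^{\delta/(a\lambda)}+a\big]>\frac{be^D}a\Big[(1-a)\frac\mu\lambda+a\Big]=e^D.$$

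For $w\ge2$, direct differentiation gives
$$(w+y)\,\partial_wH=ye^w-\frac{y(e^w-e^{-y})}{w+y}\ge\frac{ye^w}2,$$
$$0\le(w+y)\,\partial_yH=\frac{w(e^w-e^{-y})}{w+y}-we^{-y}\le e^w.$$
So $H$ is nondecreasing in $y$, and $H(w+t,ye^{-t/2})$ is nondecreasing in $t\ge0$. Eventually $\delta/\lambda\ge2$, and (21) then implies
$$H(v,\Delta_Q/n)<H(v,e^{-\eta/2}\delta/n).$$
Hence $\Delta_Q<\delta e^{-\eta/2}$. Using $0\le\eta\le1$ and (20), we conclude that
$$\Gamma_Q>\delta(1-e^{-\eta/2})\ge\frac{\delta\eta}3\ge\frac\delta6\,\Gamma_P.\tag{22}$$

#### 3) Comparison of the two divergences

Put $R=dQ_A/dP_A$ and $h=\ln\frac u{1-r}$. By (9), $R\le e^h$, and so $h\ge0$. For $0<R\le e^h$,
$$R\ln R-R+1\le(1+h)(R-1-\ln R).$$
Indeed, both sides vanish at $R=1$, and their derivatives have the same sign and satisfy $|\ln R|\le(1+h)|1-1/R|$. Averaging under $P_A$ gives $\Gamma_Q\le(1+h)\Gamma_P$. Together with (22), this yields
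$$\delta<6(1+h).\tag{23}$$

On the other hand, $u\sim z\le v=\mathcal O(\delta)$. Data processing gives $nD\ge d(\alpha\|\beta)\ge\alpha\delta-\ln2$. By (11) and $\Delta_Q\le\delta$,
$$\frac r{1-r}\le\frac{\delta}{nD}=\mathcal O(1).$$
Thus $h=\mathcal O(\ln\delta)$. Since $\delta\to\infty$, this contradicts (23) and proves Theorem 2. ∎
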